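# Learning Poisson Intensities with Unstable Step Sizes: A Limit Law for Averaged Pseudo Mirror Descent with the Sobolev Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates the intensity of a Poisson process by multiplicative updates along a kernel-smoothed gradient. Its guarantees for constant step sizes require a small step and leave an error floor. We ask which constant step size is statistically best once the iterates are averaged. For a class of kernels with a Markov property, and targets of matching regularity, we prove that the average is asymptotically linear in the data at every constant step size $\eta$. This includes step sizes at which the true intensity is an unstable fixed point.

We then take the Sobolev kernel $1+\min\{s,t\}$ and a log-intensity equal to an $H^1$ function plus $\sigma$ times a Brownian motion. The rescaled error at a uniformly random location is asymptotically normal, with variance proportional to $\sqrt\eta+\sqrt2\sigma^2/\sqrt\eta$. For $\sigma>0$, the asymptotically best step size is therefore $\sqrt2\sigma^2$, wherever the stability threshold lies. Its limiting variance is within 5% of a lower bound for all estimators, whereas insisting on stability can cost an arbitrarily large factor.

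## 1 Introduction

Estimating the intensity of a point process is a basic instance of learning a positive function. Given independent Poisson processes $N_0,N_1,\dots$ with intensity $x^*$, one seeks to minimize the expected negative log-likelihood $f(x)=\int(x-x^*\log x)\,dt$. The pseudo mirror descent algorithm of Yang et al. [2019] does this without projections. With a positive definite kernel $K$, a constant step size $\eta$ and one sample path per step, it reads

$$x^{(k+1)}=x^{(k)}\exp(-\eta K\nu_k),\qquad \nu_k=x^{(k)}dt-N_k,\qquad K\nu=\int K(\cdot,s)\,\nu(ds).\tag{1}$$

Optimization theory calls for a small $\eta$. Above a threshold, $x^*$ is unstable even without noise. For $K\equiv1$, the total mass then follows the Ricker map, which is chaotic for large steps. Statistics can call for a large $\eta$, because small steps are slow to learn the fine features of a rough intensity. This conflict raises a question about the average $\bar x_n=\frac1n\sum_{k<n}x^{(k)}$:

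*Which constant step size gives the best estimate, and must it be a stable one?*

### 1.1 Our Contributions

**Linearization at every step size.** Under Assumptions 1 and 2 below, we identify the leading term of $\bar x_n-x^*$ in $\mathcal L_1$ for every $\eta>0$ (Theorem 3). The term is linear in the data, although the expected loss of each iterate stays bounded away from the optimum and the linearized algorithm may diverge exponentially. We assume neither bounded iterates nor a stationary distribution.

**The limit law and the best step size.** For the Sobolev kernel used by Yang et al. and a Brownian log-intensity, we compute the limit law of the error at a uniformly random location (Theorem 5). The step size that minimizes its variance depends only on the quadratic variation of $\log x^*$.

**Near efficiency.** In the same model we prove a lower bound for all estimators (Theorem 6). The best step size comes within 5% of it in variance, and stable step sizes can miss it by any factor (Corollary 7).

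### 1.2 Related Work

**Pseudo mirror descent.** For sufficiently small constant steps, Yang et al. [2019, Theorem 6] prove convergence to a neighborhood of the optimum under a Polyak–Łojasiewicz condition. Chakraborty et al. [2020] obtain guarantees of this kind for sparse and second-order variants.

**Averaging.** The classical limit theorem of Polyak and Juditsky [1992] for nonlinear problems uses vanishing steps. For kernel least squares, Dieuleveut and Bach [2016] obtain optimal rates with steps below a stability bound. Liu et al. [2023] derive expansions and Gaussian approximations for that problem. They work in the supremum norm, which is stronger than ours, but their loss is quadratic and their steps vanish polynomially in $n$.

The idea of averaging predictions, here intensities, instead of natural parameters is due to Babichev and Bach [2018]. Their infinite-dimensional consistency argument presupposes convergence to a stationary distribution. We know of no earlier nonparametric limit law at unstable step sizes.

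**Time averages of unstable dynamics.** Telescoping an update controls its average gradient. This is used for Lotka–Volterra maps [Hofbauer et al., 1987], herding [Welling, 2009] and gradient equilibrium [Angelopoulos et al., 2025]. For (1) it controls only the smoothed error $K(\bar x_n-x^*)$, which suppresses the frequencies that dominate the actual error.

**Tools.** We use standard facts on Dirichlet forms [Fukushima et al., 2011] and a convexity inequality of the type in Córdoba and Córdoba [2003]. We also borrow block averaging from Khasminskii [1968], equivalent kernels from Silverman [1984], and least favorable submodels from Stein [1956].

## 2 Averaged Pseudo Mirror Descent at Any Step Size

### 2.1 Notations and Definitions

The domain is $[0,1]^d$. Let $\mu=x^*dt$, and let $\Lambda$ be its total mass. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $\mathcal L_2(\mu)$ and $\mathcal L_1(\mu)$. We write $|\nu|$ for the total variation of a measure, and

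$$\Delta_\Phi(x,y)=\int\big(x\log(x/y)-x+y\big)\,dt$$

for the Bregman divergence underlying (1).

The kernel is measurable, with a separable reproducing kernel Hilbert space $\mathcal H_K$ and norm $\|\cdot\|_K$. The operator $Tv=K(v\mu)$ has positive eigenvalues $\lambda_j$, with eigenfunctions $e_j\in\mathcal H_K$ that are orthonormal in $\mathcal L_2(\mu)$. Set

$$z_k=x^{(k)}/x^*,\qquad \psi_k=\log z_k,\qquad u_k=z_k-1,\qquad \xi_k=N_k-\mu .$$

Then $\nu_k=u_k\mu-\xi_k$, and (1) becomes

$$\psi_{k+1}=\psi_k-\eta T(e^{\psi_k}-1)+\eta K\xi_k .$$

Without noise, the derivative of this map at $\psi=0$ is $I-\eta T$. We call $\eta$ *stable* if $\eta\|T\|\le2$.

For a function $F$ with $|F(\lambda)|\le C\lambda$, we define $F(T)\xi_k=\sum_jF(\lambda_j)\big(\int e_j\,d\xi_k\big)e_j$. The random coefficients are uncorrelated with unit variance, so the series converges in mean square.

### 2.2 Markov Kernels

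**Assumption 1.** There are $\kappa,c_0<\infty$ and $\alpha\in(0,1)$ such that:

(i) $1\le K(s,t)\le\kappa$ for all $s,t$;

(ii) if $\phi\in\mathcal H_K$, then $\min\{\max\{\phi,0\},1\}$ belongs to $\mathcal H_K$ and has norm at most $\|\phi\|_K$;

(iii) $\sup|\phi|\le c_0\|\phi\|_K^{\alpha}\|\phi\|_{\mathcal L_2(dt)}^{1-\alpha}$ for all $\phi\in\mathcal H_K$.

Condition (ii) is the Markov property of Dirichlet forms.

**Assumption 2.** The functions $\log x^*$ and $\log x^{(0)}$ are bounded. For some $c_1$ and all $\tau>0$,

$$\inf_{\phi\in\mathcal H_K}\big\{\|\psi_0-\phi\|^2+\tau\|\phi\|_K^2\big\}\le c_1\tau^{1-\alpha}.$$

**Example 1 (Sobolev kernel).** On $[0,1]$, the kernel $1+\min\{s,t\}$ satisfies Assumption 1 with $\alpha=1/2$. The inequality in Assumption 2 holds if $\psi_0$ is $\frac12$-Hölder. It holds almost surely if $\psi_0$ is an $H^1$ function plus a multiple of a Brownian motion.

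**Example 2 (dyadic kernel).** Let $0<r\le1$. On $[0,1]^d$, let $K(s,t)$ be the sum of $\mathrm{side}(J)^{2r}$ over the cubes $J$ of the dyadic partitions that contain both $s$ and $t$. Assumption 1 holds with $\alpha=d/(2r+d)$. The inequality in Assumption 2 holds if $\psi_0$ is $r$-Hölder.

### 2.3 Theory

Individual iterates are poor estimates when $\eta$ is large.

**Proposition 1.** *Under Assumptions 1 and 2, every stable step size satisfies $\eta\le2/\Lambda$. For every $\eta>0$ and $k\ge1$,*

$$\mathbb Ef(x^{(k)})-f(x^*)\ge\Lambda^2(e^\eta-1-\eta).$$

The average behaves differently. We first determine the scale of its error. Let $\varepsilon_n=n^{-(1-\alpha)/2}$, which equals $n^{-1/4}$ in Example 1 and $n^{-r/(2r+d)}$ in Example 2.

**Proposition 2.** *Under Assumptions 1 and 2, for every $\eta>0$ there is a constant $C$ such that $\mathbb E\Delta_\Phi(\bar x_n,x^*)\le C\varepsilon_n^2$ for all $n$.*

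Our main theorem identifies the error at this scale. Let $\beta(a)=(1-e^{-a})/a$, with $\beta(0)=1$, and define

$$Z_n=\beta(\eta nT)\psi_0+\frac1n\sum_{k<n}\big(I-e^{-\eta(n-1-k)T}\big)\xi_k.\tag{2}$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $\eta>0$,*

$$\mathbb E\Big\|\frac{\bar x_n}{x^*}-1-Z_n\Big\|_1=o(\varepsilon_n).$$

Formula (2) is the average of the linearized algorithm, with each power $(I-\eta T)^k$ replaced by $e^{-k\eta T}$. The replacement matters, since these powers explode when $\eta$ is unstable.

Intuitively, the error of $\bar x_n$ is carried by the modes with $\lambda_j\approx1/(\eta n)$. They are damped at a rate proportional to the current intensity. That intensity oscillates, but these modes move so slowly that they respond only to its time average, which is close to $x^*$.

**Remark 4.** Condition (ii) cannot simply be dropped. Take $K(s,t)=1+st$ and $x^*=x^{(0)}=1$ on $[0,1]$. All the other conditions hold, yet $\mathbb E\|\bar x_n-x^*\|_1$ does not tend to zero for any $\eta>0$.

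## 3 The Best Step Size for the Sobolev Kernel

In this section $K(s,t)=1+\min\{s,t\}$ on $[0,1]$, and

$$\log x^*=\theta+\sigma W.\tag{3}$$

Here $W$ is a standard Brownian motion, $\sigma\ge0$, and $\theta$ and $\log x^{(0)}$ are deterministic elements of $H^1[0,1]$. This is a log-Gaussian Cox model [Møller et al., 1998]. The path $W$ is drawn once, and the $N_k$ are independent Poisson processes given $W$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Probabilities refer to the joint law of $W$, $U$ and the data.

**Theorem 5.** *In model (3), for every $\eta>0$,*

$$n^{1/4}\,\frac{\bar x_n(U)-x^*(U)}{x^*(U)^{3/4}}\ \Longrightarrow\ \mathcal N\big(0,\Sigma(\eta)\big),$$

*where*

$$\Sigma(\eta)=c_*\Big(\sqrt\eta+\frac{\sqrt2\,\sigma^2}{\sqrt\eta}\Big),\qquad c_*=\frac{4-2\sqrt2}{3\sqrt\pi}\approx0.2203 .$$

The same formula holds on both sides of the stability threshold. The case $\sigma=0$ covers every fixed intensity with $\log x^*\in H^1$. For $\sigma>0$, we compare $\Sigma$ with what any method can achieve.

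**Theorem 6.** *In model (3) with $\sigma>0$, let $\hat x_n$ be any estimator based on $N_0,\dots,N_{n-1}$, possibly using $\theta$ and $\sigma$. For every $c>0$,*

$$\limsup_{n\to\infty}\mathbb P\Big(n^{1/4}\frac{|\hat x_n(U)-x^*(U)|}{x^*(U)^{3/4}}\le c\Big)\le\mathbb P\big(|\mathcal N(0,\sigma/2)|\le c\big).$$

**Corollary 7.** *In model (3) with $\sigma>0$, the unique minimizer of $\Sigma$ is $\eta^*=\sqrt2\,\sigma^2$, and*

$$\Sigma(\eta^*)=2^{5/4}c_*\sigma<1.05\cdot\frac\sigma2 .$$

*Let $\Lambda_{1/2}$ be the smallest median of $\Lambda$. If $\eta$ is stable with probability at least $1/2$, then*

$$\Sigma(\eta)/\Sigma(\eta^*)\ge2^{-5/4}\sigma\sqrt{\Lambda_{1/2}} .$$

The first claim is the inequality of arithmetic and geometric means. For the second, Proposition 1 gives $\eta\le2/\Lambda_{1/2}$, and we keep only the second term of $\Sigma$. Adding a constant to $\theta$ makes $\Lambda_{1/2}$ as large as we like without changing $\Sigma$, so the cost of stability is unbounded.

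## 4 Conclusion

For the Sobolev kernel and a Brownian log-intensity, the asymptotically best constant step size of averaged pseudo mirror descent is set by the roughness of the target. The stability threshold does not enter the limit law.

Three limitations remain. Our constants grow doubly exponentially in $\eta$, so the limit may require very large samples when $\eta$ or $\Lambda$ is large. The limit law holds at a random location, and we have not proved it at each fixed one. Finally, smooth kernels such as the Gaussian violate Assumption 1(ii) and are not covered.

# Appendix

Constants $C$ may depend on $K$, $\eta$, $x^*$ and $x^{(0)}$. Any other dependence is indicated.

## A Properties of the Resolvent

The identity $\langle Tv,\phi\rangle_K=\langle v,\phi\rangle$ shows that $T$ is self-adjoint and nonnegative on both $\mathcal L_2(\mu)$ and $\mathcal H_K$. By Assumption 1(iii) it is injective on $\mathcal H_K$, so the functions $\sqrt{\lambda_j}e_j$ form an orthonormal basis of $\mathcal H_K$. For $\tau>0$, define

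$$P=T(T+\tau)^{-1},\qquad A=I-P,\qquad Q(\phi)=\langle\phi,A\phi\rangle_K,$$

$$p(s,t)=\sum_j\frac{\lambda_j}{\lambda_j+\tau}e_j(s)e_j(t).$$

Thus $p$ is the kernel of $P$ with respect to $\mu$. We write $p\nu=\int p(\cdot,s)\nu(ds)$.

**Lemma 8.** *For $\phi\in\mathcal H_K$ and every finite signed measure $\nu$:*

(a) *$|p|\le C\tau^{-\alpha}$ and $AK\nu=\tau p\nu$.*

(b) *$Q(\phi)\le\|\phi\|_K^2$, $\ \|A\phi\|^2\le\tau Q(\phi)$, and $Q(K\nu)\le C\tau^{1-\alpha}|\nu|^2$.*

(c) *If $0\le v\le1$, then $0\le Pv\le1$. Hence $P$ is a contraction on $\mathcal L_\infty$ and, by symmetry, on $\mathcal L_1(\mu)$.*

*Proof.* The function $p$ is the reproducing kernel for the squared norm $\|\phi\|^2+\tau\|\phi\|_K^2$. Assumption 1(iii) gives

$$\phi(t)^2\le C\tau^{-\alpha}\big(\|\phi\|^2+\tau\|\phi\|_K^2\big).$$

This bounds $p(t,t)$, and therefore $|p|$. The rest of (a) and the first two claims of (b) follow by expanding in the eigenbasis. The third claim follows from $Q(K\nu)=\tau\iint p\,d\nu\,d\nu$.

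For (c), note that $Pv$ is the unique minimizer of $\|v-\phi\|^2+\tau\|\phi\|_K^2$. Clipping $\phi$ to $[0,1]$ increases neither term. □

By (c), $p(t,s)\mu(ds)$ is a sub-probability measure. Place its missing mass $A1(t)$ at an extra point, where $\psi_k=u_k=0$ and $z_k=1$. Let $\mathsf E_t$ denote expectation over a point $S$ with the resulting law. For functions that vanish at the extra point, $Av(t)=\mathsf E_t[v(t)-v(S)]$. By symmetry of $p$,

$$\langle Av,\tilde v\rangle=\frac12\iint\big(v(s)-v(t)\big)\big(\tilde v(s)-\tilde v(t)\big)\,p\,d\mu\,d\mu+\int v\tilde v\,A1\,d\mu.\tag{4}$$

## B Proof of the Examples and of Remark 4

**Example 1.** Here $\mathcal H_K=H^1$ and $\|\phi\|_K^2=\phi(0)^2+\int\phi'^2$, which gives (ii). Condition (iii) follows from $\phi(t)^2\le\int\phi^2+2\int|\phi\phi'|$.

For Assumption 2, take $\phi=0$ if $\tau\ge1$. Otherwise let $\phi$ interpolate $\psi_0$ linearly on a grid of mesh $2^{-j}\asymp\sqrt\tau$. It suffices that $2^j\int(\psi_0-\phi)^2$ and $2^{-j}\|\phi\|_K^2$ be bounded in $j$. This is immediate for $\frac12$-Hölder functions, which include $H^1$. For Brownian motion, each quantity is an average of $2^j$ independent copies of a fixed variable with finite variance. Chebyshev's inequality and the Borel–Cantelli lemma then apply.

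**Example 2.** The squared norm of $\phi$ is the minimum of $\sum_J\mathrm{side}(J)^{-2r}a_J^2$ over representations $\phi=\sum_Ja_J1_J$. Clipping the partial sums along each chain of nested cubes increases no $|a_J|$, which gives (ii).

On a cube of side $2^{-j}$, the oscillation of $\phi$ is at most $C2^{-rj}\|\phi\|_K$. Hence

$$\sup|\phi|\le2^{dj/2}\|\phi\|_{\mathcal L_2(dt)}+C2^{-rj}\|\phi\|_K,$$

and optimizing over $j$ gives (iii). For $r$-Hölder $\psi_0$, let $\phi$ take, on each such cube, the value of $\psi_0$ at its center. Then $\|\psi_0-\phi\|^2\le C2^{-2rj}$, and telescoping over levels gives $\|\phi\|_K^2\le C2^{dj}$. Take $2^{-j(2r+d)}\asymp\min\{\tau,1\}$.

**Remark 4.** Condition (iii) holds because $\mathcal H_K$ consists of the affine functions, and Assumption 2 holds because $\psi_0=0$. The iterates have the form $x^{(k)}(t)=\exp(a_k+b_kt)$, so $(x^{(k)})''=b_k^2x^{(k)}$.

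Fix $k\ge1$ and condition on $N_0,\dots,N_{k-2}$. Weighting by $x^{(k)}(t)$ turns $N_{k-1}$ into a Poisson process of intensity $e^{\eta K(t,\cdot)}\ge1$. Under this law, $b_k$ has variance at least $\eta^2/3$. Thus, for a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)$,

$$\mathbb E\int\varphi''x^{(k)}\ge\frac{\eta^2}3\,\mathbb E\int\varphi\,x^{(k)}.$$

If $\mathbb E\|\bar x_n-1\|_1\to0$, averaging over $k$ gives $0\ge\int\varphi$, a contradiction. □

## C Proof of Proposition 1

Since $K\ge1$, we have $\|T\|\ge\langle1,T1\rangle/\Lambda\ge\Lambda$. This proves the first claim.

Next, $f(x^{(k)})-f(x^*)=\int(e^{\psi_k}-1-\psi_k)\,d\mu$. Given the past, $\psi_k(t)=a+Y$, where $a$ is fixed and $Y=\eta K\xi_{k-1}(t)$ is centered. Therefore

$$\mathbb E[e^{a+Y}-1-a-Y]\ge\log\mathbb Ee^Y=\int\big(e^{\eta K(t,s)}-1-\eta K(t,s)\big)\mu(ds)\ge\Lambda(e^\eta-1-\eta).$$

Integrating over $t$ completes the proof. □

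## D Proof of Proposition 2

From now on, $\tau=1/(\eta n)$ and $\varepsilon=\varepsilon_n$. For $R\ge1$, we write $P_R,A_R,p_R,Q_R$ for the objects of Appendix A with parameter $R\tau$. For $m\le n$, set

$$V_m=\frac1n\sum_{k<m}u_k,\qquad \Xi_m=\frac1n\sum_{k<m}\xi_k,\qquad D_k^R=\langle A_R\psi_k,u_k\rangle .$$

Then $V_n=\bar x_n/x^*-1$. Since $u_k$ is an increasing function of $\psi_k$ that vanishes at zero, (4) gives $D_k^R\ge0$. This holds however far $x^{(k)}$ is from $x^*$.

### D.1 A Technical Lemma

**Lemma 9.** $\Delta_\Phi(\bar x_n,x^*)\le\frac2n\sum_{k<n}D_k^1+\|P_1V_n\|^2$.

*Proof.* Let $\bar z=1+V_n$. Define $\chi=\log\bar z$ where $\bar z\ge1$, and $\chi=\bar z-1$ elsewhere. From $\log\bar z\le\bar z-1$ we obtain the pointwise bounds

$$\chi^2\le\chi V_n,\qquad \bar z\log\bar z-\bar z+1\le\chi V_n.$$

The function $\chi$ is a nondecreasing 1-Lipschitz function of $\log\bar z$ that vanishes at zero. By (4) and the joint convexity of $(a-b)(\log a-\log b)$,

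$$\langle A_1\chi,V_n\rangle\le\langle A_1\log\bar z,V_n\rangle\le\frac1n\sum_{k<n}D_k^1 .$$

Also $\langle\chi,P_1V_n\rangle\le\frac12\langle\chi,V_n\rangle+\frac12\|P_1V_n\|^2$. Adding the two inequalities bounds $\langle\chi,V_n\rangle$ by the right-hand side of the lemma. □

### D.2 The Main Proof

The key is to measure the iterates by $Q_R$. By Lemma 8(b), the quadratic cost of one update is then small even when $\eta$ is large.

Let $M_k=\int x^{(k)}dt$. Assumption 1(i) gives

$$M_{k+1}\le M_ke^{-\eta M_k}e^{\eta\kappa|N_k|}\le(e\eta)^{-1}e^{\eta\kappa|N_k|}.$$

Poisson variables have all exponential moments, so $\sup_k\mathbb E|\nu_k|^2\le C$.

Put $\rho=A_1\psi_0$ and $\phi_k=\psi_k-\rho$. Then $\phi_0=P_1\psi_0$ attains the infimum in Assumption 2, so

$$\|\rho\|^2+\tau\|\phi_0\|_K^2\le C\varepsilon^2,\qquad\|\rho\|_\infty\le2\|\psi_0\|_\infty .\tag{5}$$

Since $\phi_{k+1}=\phi_k-\eta K\nu_k$, each $\phi_k$ lies in $\mathcal H_K$ and has square-integrable norm. Moreover,

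$$Q_R(\phi_{k+1})=Q_R(\phi_k)-2\eta\int A_R\phi_k\,d\nu_k+\eta^2Q_R(K\nu_k).$$

Given the past, the integral has mean $D_k^R-\langle A_R\rho,u_k\rangle$. Summing over $k<m$ and multiplying by $\tau$ yields

$$\tau\mathbb EQ_R(\phi_m)+\frac2n\sum_{k<m}\mathbb ED_k^R\le CR^{1-\alpha}\varepsilon^2+2\mathbb E\langle A_R\rho,V_m\rangle.\tag{6}$$

Applying $A_R$ to the update and using Lemma 8(a) gives the exact identity

$$A_R\psi_m-A_R\psi_0=A_R\phi_m-A_R\phi_0=-RP_RV_m+Rp_R\Xi_m.\tag{7}$$

For $m'\le m$, the noise satisfies

$$\mathbb E\|p_R(\Xi_m-\Xi_{m'})\|^2\le\frac{m-m'}{n^2}\int p_R(t,t)\,\mu(dt)\le C\,\frac{m-m'}n\,R^{-\alpha}\varepsilon^2.\tag{8}$$

Combining (5), (7), (8) and Lemma 8(b), we get

$$\mathbb E\|P_RV_m\|^2\le CR^{-\alpha}\varepsilon^2+\frac{3\tau}R\,\mathbb EQ_R(\phi_m).\tag{9}$$

Take $R=1$ and $m=n$. Lemma 9, (6) and (9) give

$$\mathbb E\Delta_\Phi(\bar x_n,x^*)\le C\varepsilon^2+6\,\mathbb E\langle A_1\rho,V_n\rangle<\infty .$$

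The Fenchel inequality $vz\le z\log z-z+e^v$ implies, for bounded $v$,

$$\langle v,\bar x_m/x^*-1\rangle\le\Delta_\Phi(\bar x_m,x^*)+\tfrac12e^{\|v\|_\infty}\|v\|^2.\tag{10}$$

With $v=12A_1\rho$, this shows that $6\langle A_1\rho,V_n\rangle\le\frac12\Delta_\Phi(\bar x_n,x^*)+C\varepsilon^2$. The proposition follows. □

### D.3 Further Bounds

**Lemma 10.** *For all $m\le n$ and $R\ge1$,*

$$\mathbb E\|V_m\|_1\le C\varepsilon,\qquad\mathbb E\|P_RV_m\|^2\le CR^{-\alpha}\varepsilon^2,\qquad\mathbb E\|A_R\psi_m\|^2\le CR^{2-\alpha}\varepsilon^2,$$

$$\frac1n\sum_{k<n}\mathbb ED_k^R\le CR^{1-\alpha}\varepsilon^2,\qquad\frac1n\sum_{k<n}\mathbb E\langle\psi_k,u_k\rangle\le C .$$

*Proof.* We have $V_m=\frac mn(\bar x_m/x^*-1)$ and $\frac mn\varepsilon_m^2\le\varepsilon^2$. By (10) and Proposition 2 at time $m$,

$$\mathbb E\langle v,V_m\rangle\le C\varepsilon^2+C\,\mathbb E\|v\|^2$$

for every random $v$ with $\|v\|_\infty\le C$. The choice $v=\varepsilon\,\mathrm{sign}\,V_m$ proves the first bound.

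The choice $v=A_R\rho$ shows that the right-hand side of (6) is at most $CR^{1-\alpha}\varepsilon^2$. Together with (5), (9) and Lemma 8(b), this gives the next three bounds. For the last one, repeat the derivation of (6) with $I$ in place of $A_R$, using $\|K\nu\|_K^2\le\kappa|\nu|^2$. □

## E Proof of Theorem 3

### E.1 A Technical Lemma

The following lemma lets us replace $e^{\psi_k}-1$ by $\psi_k$ at high frequencies, after averaging in time.

**Lemma 11.** *Fix $R\ge1$. Let $w_k=A_R\psi_k$ and $\mathcal E_m=A_RV_m-\frac1n\sum_{k<m}w_k$. Then $\max_{m\le n}\mathbb E\|\mathcal E_m\|_1=o(\varepsilon)$.*

*Proof.* Write $\mathbb M[X]=\frac1n\sum_{k<n}\mathbb E\int X_k\,d\mu$. This is integration against a measure of mass $\Lambda$, also denoted $\mathbb M$, on triples of outcome, time and location.

**Step 1: a chain rule.** By convexity of the exponential,

$$\Gamma_k(t):=z_k(t)w_k(t)-A_Ru_k(t)=\mathsf E_t\big[z_k(S)-z_k(t)-z_k(t)(\psi_k(S)-\psi_k(t))\big]\ge0 .$$

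Since $A_R1\ge0$ and $\psi_k\le u_k$,

$$\int\Gamma_k\,d\mu=D_k^R+\langle A_R1,\psi_k-u_k\rangle\le D_k^R .$$

Thus $\mathbb M[\Gamma]\le C_R\varepsilon^2$. Now $\mathcal E_m=\frac1n\sum_{k<m}(u_kw_k-\Gamma_k)$, so it remains to bound the partial sums of $u_kw_k$.

**Step 2: uniform integrability.** Let $\hat z_k(t)=\mathsf E_tz_k(S)$. Lemma 10 gives $\mathbb M[(z-1)\log z]\le C$. By Jensen's inequality and Lemma 8(c), the same bound holds for $\hat z$. Hence there is a bounded nondecreasing function $\Psi$, independent of $n$ and $R$, with $\Psi(0+)=0$ and

$$\mathbb M[(1+z+\hat z)1_E]\le\Psi(\mathbb M(E))\quad\text{for every measurable set }E .$$

Define $\gamma_k(t)=\mathsf E_t[(z_k(t)-z_k(S))(\psi_k(t)-\psi_k(S))]$. By (4), $\int\gamma_k\,d\mu\le2D_k^R$. The logarithmic mean is at most the arithmetic mean, so the Cauchy–Schwarz inequality gives $|A_Ru_k|^2\le\frac12(z_k+\hat z_k)\gamma_k$. A second application gives

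$$\mathbb M[|A_Ru|1_E]\le CR^{(1-\alpha)/2}\varepsilon\,\Psi(\mathbb M(E))^{1/2}.\tag{11}$$

This bound holds for every value of $R\ge1$.

**Step 3: clipping.** Let $[w_k]$ be $w_k$ clipped to $[-b\varepsilon,b\varepsilon]$. By Lemma 10, $\mathbb M[w^2]\le C_R\varepsilon^2$, so the set $E=\{|w|>b\varepsilon\}$ has measure at most $C_R/b^2$. We have $|uw|\le|A_Ru|+\Gamma+|w|$. Applying (11), Step 1 and the Cauchy–Schwarz inequality to the three terms,

$$\mathbb M\big|u(w-[w])\big|\le\mathbb M[|uw|1_E]\le C_R\varepsilon\,\Psi(C_R/b^2)^{1/2}+C_R\varepsilon^2.\tag{12}$$

**Step 4: freezing on blocks.** Fix $\delta\in(0,1)$ and split time into blocks of length $\lceil\delta n\rceil$. Let $k'$ be the first index of the block containing $k$, so that $k-k'\le\delta n$. With $R'=\delta^{-2}$, write

$$V_k-V_{k'}=P_{R'}(V_k-V_{k'})+\frac1n\sum_{k'\le j<k}A_{R'}u_j .$$

Each $j$ appears for at most $\delta n$ values of $k$. Lemma 10 and (11), both at $R'$, give

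$$\mathbb M|V_k-V_{k'}|\le C\delta^\alpha\varepsilon+\delta\cdot C\delta^{\alpha-1}\varepsilon\le C\delta^\alpha\varepsilon .$$

By (7), (8) and Lemma 8(c), it follows that $\mathbb M|w_k-w_{k'}|\le C_R\varepsilon(\delta^\alpha+\sqrt\delta)$. Splitting according to whether $|u_k|\le\ell$, we obtain

$$\mathbb M\big|u_k([w_k]-[w_{k'}])\big|\le C_R\,\ell\,\varepsilon(\delta^\alpha+\sqrt\delta)+2b\varepsilon\,\Psi(C/\ell).\tag{13}$$

**Step 5: averaging.** Within a block, $[w_{k'}]$ does not depend on $k$ and is bounded by $b\varepsilon$. The sum of $u_k/n$ over a block, or an initial part of one, is an increment of $V$. There are at most $2/\delta$ blocks, so Lemma 10 gives

$$\mathbb E\Big\|\frac1n\sum_{k<m}u_k[w_{k'}]\Big\|_1\le\frac{Cb\varepsilon^2}\delta.\tag{14}$$

Add (12)–(14) and divide by $\varepsilon$. The resulting bound is uniform in $m$. It vanishes as we let $n\to\infty$, $\delta\to0$, $\ell\to\infty$ and $b\to\infty$, in this order. □

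### E.2 The Main Proof

Lemma 11 turns (7) into a linear recursion whose operator is bounded by $R$, and which is therefore stable for large $n$. We solve it and then let $R\to\infty$.

Fix $R$ and take $n\ge R$. Put $G=RP_R$ and $Y_m=\frac1n\sum_{k<m}w_k$. Then $V_m=Y_m+\mathcal E_m+P_RV_m$, and (7) gives

$$Y_{m+1}=(I-G/n)Y_m+\frac1n\big(w_0+Rp_R\Xi_m-G\mathcal E_m-GP_RV_m\big).$$

For a sequence $v=(v_m)$, define $\mathcal Sv=v_n-\frac1n\sum_{m<n}G(I-G/n)^{n-1-m}v_m$. Solving the recursion yields

$$V_n=Z_n^R+\mathcal S\mathcal E+\mathcal S(P_RV),\qquad Z_n^R=\frac1n\sum_{m<n}(I-G/n)^{n-1-m}(w_0+Rp_R\Xi_m).$$

**The error terms.** On $\mathcal L_1(\mu)$, the norm of $G$ is at most $R$. By Lemma 11,

$$\mathbb E\|\mathcal S\mathcal E\|_1\le(1+Re^R)\max_m\mathbb E\|\mathcal E_m\|_1=o(\varepsilon).$$

On $\mathcal L_2(\mu)$, the spectrum of $G$ lies in $[0,R]$, so $\|G(I-G/n)^i\|\le\min\{R,n/(i+1)\}$. The average of these bounds over $i<n$ is at most $1+\log R$. By Lemma 10,

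$$\mathbb E\|\mathcal S(P_RV)\|\le C(2+\log R)R^{-\alpha/2}\varepsilon .$$

**The main term.** Consider an eigenvalue $a$ of $T/\tau$. The corresponding eigenvalues of $G$ and $A_R$ are $g=Ra/(R+a)$ and $g/a$. Summing geometric series shows that $Z_n^R$ multiplies the components of $\psi_0$ and $\xi_k$ by

$$\frac{1-(1-g/n)^n}a\qquad\text{and}\qquad\frac{1-(1-g/n)^{n-1-k}}n,$$

respectively. On the null space of $T$, both $Z_n^R$ and $Z_n$ leave $\psi_0$ unchanged.

We claim that, for $0\le i\le n$ and $s=i/n$,

$$\big|(1-g/n)^i-e^{-sa}\big|\le\Theta(s)\frac a{1+a},\qquad\Theta(s)=\frac{R^2}n+2R^{-1/3}+2e^{-sR^{1/3}/2}.$$

First, $|(1-g/n)^i-e^{-sg}|\le g^2/n$, and $g\le Ra/(1+a)$. Next, if $a\le R^{1/3}$, then $|e^{-sg}-e^{-sa}|\le a-g\le a^2/R$. If instead $a>R^{1/3}$, then $g\ge R^{1/3}/2$ and $a/(1+a)\ge1/2$. These three estimates give the three terms of $\Theta$.

The eigenvalues of $A_1$ and $P_1$ are $1/(1+a)$ and $a/(1+a)$. Comparing with (2) and using (5) and (8), we find

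$$\mathbb E\|Z_n^R-Z_n\|^2\le C\varepsilon^2\Big(\Theta(1)^2+\frac1n\sum_{i<n}\Theta(i/n)^2\Big).$$

Combining the three bounds, $\limsup_n\varepsilon^{-1}\mathbb E\|V_n-Z_n\|_1$ is at most a quantity that tends to zero as $R\to\infty$. □

## F Proof of Theorem 5

### F.1 A Technical Lemma

**Lemma 12.** *Let $K$ be the Sobolev kernel, and let $x^*$ be continuous and positive. Fix $R\ge1$ and $t\in(0,1)$, and put $h=\sqrt{\tau/x^*(t)}$. Define*

$$q_{R,n}(y)=h\,x^*(t+hy)\,p_R(t,t+hy)$$

*if $t+hy\in[0,1]$, and $q_{R,n}(y)=0$ otherwise. As $n\to\infty$,*

$$q_{R,n}(y)\to q_R(y):=\frac{e^{-|y|/\sqrt R}}{2\sqrt R},\qquad0\le q_{R,n}(y)\le Ce^{-c|y|},\qquad A_R1(t)\le Ce^{-c/h},$$

*where $c,C>0$ may depend on $R$ and $t$.*

*Proof.* By the reproducing property, $v=p_R(t,\cdot)$ solves

$$-R\tau v''+x^*v=\delta_t,\qquad v'(0)=v(0),\qquad v'(1)=0 .$$

Since $v\ge0$, it is convex on each side of $t$. The boundary conditions then force it to decrease away from $t$. The function $\tilde v(y)=hx^*(t)v(t+hy)$ is bounded uniformly in $n$ by Lemma 8(a), and it solves

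$$-R\tilde v''+\frac{x^*(t+hy)}{x^*(t)}\tilde v=\delta_0 .$$

By the maximum principle, a function with $0\le F\le C$ and $F''\ge c^2F$ on an interval of length $L$ is at most $2Ce^{-cL/2}$ at the midpoint. Hence $\tilde v(y)\le\tilde v(y/2)\le2Ce^{-c|y|/2}$. The same argument applies to $A_R1$, which takes values in $[0,1]$ and solves $R\tau F''=x^*F$.

Finally, the equation makes $\tilde v$ locally Lipschitz, uniformly in $n$. Every subsequential limit is a bounded solution of $-Rq''+q=\delta_0$ on $\mathbb R$, and so equals $q_R$. □

### F.2 The Main Proof

By Example 1, Theorem 3 applies conditionally on almost every $W$. It therefore suffices to find the limit law of $(nx^*(U))^{1/4}Z_n(U)$. We do so by approximating the operators in (2) with combinations of resolvents.

Two facts will be used. First, the Fourier transform of $q_R$ at frequency $\omega$ is $a/(a+R)$ evaluated at $a=\omega^{-2}$. Second, the functions $(1+a)/(a+R)$ with $R\ge1$ span a dense subspace of $C[0,\infty]$. Indeed, their closed span is an algebra by partial fractions, so the Stone–Weierstrass theorem applies.

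**The noise term.** Fix $W$ and $U=t\in(0,1)$, and let $a_j=\lambda_j/\tau$. We claim that

$$hx^*(t)\sum_jF(a_j)^2e_j(t)^2\to\frac1{2\pi}\int_{\mathbb R}F(\omega^{-2})^2d\omega\tag{15}$$

whenever $F(a)(1+a)/a$ extends continuously to $[0,\infty]$.

For a finite sum $F(a)=\sum_ic_ia/(a+R_i)$, the left-hand side equals

$$\int\Big(\sum_ic_iq_{R_i,n}(y)\Big)^2\frac{x^*(t)}{x^*(t+hy)}\,dy .$$

In this case (15) follows from Lemma 12 and Plancherel's identity. The square roots of both sides of (15) are seminorms in $F$. Since $hp_1(t,t)\le C$, they are bounded by $C\sup_a|F(a)|(1+a)/a$. The claim follows by density.

Take $F(a)=1-e^{-sa}$. The identity $\int_0^\infty(1-e^{-sy^2})y^{-2}dy=\sqrt{\pi s}$ shows that the limit in (15) is $(2-\sqrt2)\sqrt{s/\pi}$. The left-hand side is monotone in $s\in[0,1]$ and uniformly bounded, so its Riemann sums converge too. After multiplication by $(nx^*(t))^{1/4}$, the second term of (2) thus has variance tending to

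$$\sqrt\eta\int_0^1(2-\sqrt2)\sqrt{s/\pi}\,ds=c_*\sqrt\eta .$$

This term is a sum of independent compensated Poisson integrals. Since $1-e^{-sa}\le2a/(1+a)$, their rescaled integrands are bounded by $Cn^{-3/4}\sup_sp_1(s,s)=O(n^{-1/4})$. Expanding the Poisson characteristic functional shows that the conditional law converges to $\mathcal N(0,c_*\sqrt\eta)$.

**The bias term.** Given $\delta>0$, choose a finite sum $\tilde\beta(a)=\sum_ic_iR_i/(a+R_i)$ with $(1+a)|\beta(a)-\tilde\beta(a)|\le\delta$. By (5),

$$\|(\beta-\tilde\beta)(T/\tau)\psi_0\|\le\delta\|\rho\|\le\delta\,C(W)\,n^{-1/4},\tag{16}$$

where $C(W)$ is almost surely finite. Moreover, $\tilde\beta(T/\tau)=\sum_ic_iA_{R_i}$, and

$$A_R\psi_0(t)=\psi_0(t)A_R1(t)-\int q_{R,n}(y)\big(\psi_0(t+hy)-\psi_0(t)\big)dy .$$

Now condition only on $U=t$ and $W(t)$, which fixes $h$. A Brownian bridge is a Brownian motion plus a random linear function. We may therefore write

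$$\psi_0(t+s)-\psi_0(t)=-\sigma B(s)+b(s),$$

where $B$ is a two-sided Brownian motion and $b$ is a random $H^1$ function with $b(0)=0$.

By the Cauchy–Schwarz inequality, $h^{-1/2}b(hy)$ tends to zero and is bounded by a random multiple of $\sqrt{|y|}$. The process $B_h(y)=h^{-1/2}B(hy)$ is again a Brownian motion, so $\sup_y|B_h(y)|/(1+|y|)$ is tight. Lemma 12 gives $\int(1+|y|)|q_{R,n}-q_R|\,dy\to0$ almost surely. Consequently,

$$h^{-1/2}\tilde\beta(T/\tau)\psi_0(t)=\sigma\int\sum_ic_iq_{R_i}(y)B_h(y)\,dy+o_P(1).$$

The signed measure $\sum_ic_i(q_{R_i}dy-\delta_0)$ has mass zero and Fourier transform $-\tilde\beta(\omega^{-2})$. The leading term is thus centered normal, with variance

$$\frac{\sigma^2}{2\pi}\int_{\mathbb R}\tilde\beta(\omega^{-2})^2\omega^{-2}d\omega=\frac{\sigma^2}\pi\int_0^\infty\tilde\beta(y^2)^2dy .$$

As $\delta\to0$, this tends to

$$\frac{\sigma^2}\pi\int_0^\infty\frac{(1-e^{-y^2})^2}{y^4}dy=\frac{4\sigma^2}{3\pi}\int_0^\infty\frac{e^{-y^2}-e^{-2y^2}}{y^2}dy=\sqrt2\,c_*\sigma^2 .$$

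Since $(nx^*(t))^{1/4}h^{1/2}=\eta^{-1/4}$, it follows from (16) that the rescaled bias converges in law to $\mathcal N(0,\sqrt2c_*\sigma^2/\sqrt\eta)$.

**Combining the terms.** The bias is a function of $(W,U)$, while the conditional limit law of the noise does not depend on $(W,U)$. The limiting characteristic function therefore factors, and the variances add to $\Sigma(\eta)$. □

## G Proof of Theorem 6

By the reverse Fatou lemma, it suffices to treat a fixed location $t\in(0,1)$. The idea is to reveal all of $W$ except one Gaussian coefficient.

Let $\delta=n^{-1/4}$ and $l=1/\big(\sigma\sqrt{nx^*(t-\delta)}\big)$. For large $n$, define

$$\varphi(s)=c_n\big(e^{-|s-t|/l}-e^{-\delta/l}\big)_+,$$

with $c_n>0$ chosen so that $\int\varphi'^2=1$. Almost surely $\delta/l\to\infty$, so $\varphi(t)=\sup\varphi\sim\sqrt l$ and $\int\varphi^2\sim l^2$.

The function $\varphi$ vanishes on $[0,t-\delta]$ and is determined by $W(t-\delta)$. Conditioning on the path up to that time shows that $\zeta=\int\varphi'\,dW$ is standard normal and independent of $W^\perp=W-\zeta\varphi$. Both $\varphi$ and $x^\perp=x^*e^{-\sigma\zeta\varphi}$ are functions of $W^\perp$. By the choice of $l$,

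$$n\sigma^2\int\varphi^2x^\perp\,ds\to1\quad\text{in probability}.$$

Let $N=\sum_{k<n}N_k$. Given $W^\perp$ and the data, the density of $\zeta$ at $y$ is proportional to $\exp(-y^2/2+yS_n-J_n(y))$, where

$$S_n=\sigma\int\varphi\,(dN-nx^\perp ds),\qquad J_n(y)=n\int\big(e^{\sigma y\varphi}-1-\sigma y\varphi\big)x^\perp ds\ge0 .$$

In probability, $J_n(y)\to y^2/2$ uniformly on compact sets. Given $W$, the variable $S_n$ has mean $\zeta+o_P(1)$ and variance $1+o_P(1)$, so it is tight. On $\{|S_n|\le L\}$, the unnormalized density is dominated by $e^{-y^2/2+L|y|}$. Hence the conditional law of $\zeta$ is within $o_P(1)$ of $\mathcal N(S_n/2,1/2)$ in total variation.

Define $\hat\zeta=\log(\hat x_n(t)/x^\perp(t))/(\sigma\varphi(t))$, with $\hat\zeta=0$ if $\hat x_n(t)\le0$. This is a function of $W^\perp$ and the data. Fix $c'>c$. Since $\sigma\varphi(t)\sim\sqrt\sigma\,(nx^*(t))^{-1/4}$, the event in the theorem implies $|\zeta-\hat\zeta|\le c'/\sqrt\sigma$, outside a set of vanishing probability.

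Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. The event therefore has probability at most

$$\mathbb P\big(|\mathcal N(0,1/2)|\le c'/\sqrt\sigma\big)+o(1).$$

Letting $n\to\infty$ and then $c'\downarrow c$ completes the proof. □
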